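# The Trade-off Between Depth and Performance in Trace-Based Local Search for Set Packing

Claude

*Autonomous unpublished manuscript*

Bertsimas, Iancu, and Katz (2013) proposed a local search for binary programs whose effort is set by a depth parameter $Q$. For unweighted $w$-set packing they gave the guarantee $w^2/(2w-1)$ at $Q=w^2$. We determine how far this guarantee can be improved, for each fixed $w\ge3$ and for the implementation they analyze (a first-in, first-out list and no hashing). For every $Q\ge2$, the worst-case ratio is exactly the Hurkens–Schrijver ratio for swaps that insert at most $1+\lfloor (Q-2)/(2w-4)\rfloor$ sets.

With $m$ constraints, $m$ large, and suitable constants $c,C$, the ratio is $(w+1)/3+\Theta(\log m/Q)$ for $\log m\le Q\le c\sqrt{m\log m}$. For $C\sqrt m\log m\le Q\le m$, it lies below $(w+1)/3$ by an amount between $\Omega(Q/(m\log m))$ and $O(Q/m)$. These last two estimates also hold for ordinary local search with swaps of size $Q$. They extend the known $(w+1)/3$ barrier from swaps of order $m^{1/5}$ to swaps of order $\sqrt{m\log m}$, which is optimal within a factor $O(\sqrt{\log m})$.

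*Key words:* integer programming; local search; set packing; worst-case analysis; lower bounds

## 1. Introduction

We study the unweighted $w$-set packing problem

$$\max\{\mathbf e'\mathbf x:\ \mathbf{Ax}\le\mathbf e,\ \mathbf x\in\{0,1\}^n\},\tag{1}$$

where $\mathbf e$ is a vector of ones and every column of $\mathbf A\in\{0,1\}^{m\times n}$ has exactly $w$ ones. Classical local search limits the number of variables that one move may change. The algorithm of Bertsimas et al. (2013) limits instead the change in the constraints, as recorded by the *trace* of a solution, to a depth $Q$. It can therefore follow arbitrarily long chains of changes. On Problem (1) it remains polynomial for fixed $Q$, because it keeps only one solution per trace. Its authors present $Q$ as the means of trading time for quality, and they give a guarantee at the single value $Q=w^2$.

More is known about classical swaps. Hurkens and Schrijver (1989) found the exact ratio for each constant swap size, and these ratios tend to $w/2$. Logarithmic swaps give $(w+2)/3$ (Halldórsson 1995) and in fact $(w+1)/3+\epsilon$ (Cygan et al. 2013). Polynomial-time versions are due to Sviridenko and Ward (2013), Cygan (2013), and Fürer and Yu (2014), the last with swaps of size $O(\epsilon^{-2}\log n)$. On the negative side, Sviridenko and Ward showed that swaps of a small linear size cannot beat $w/3$. Fürer and Yu showed that swaps of size $O(n^{1/5})$ cannot beat $(w+1)/3$. These are limits of local search only: Hajiaghayi and Mittal (2026) obtain $w/4+O(\sqrt w)$ by rounding a relaxation.

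Our contributions are the following. Throughout, $w\ge3$ is fixed. The upper bounds for the algorithm assume a first-in, first-out (FIFO) list and no hashing. The lower bounds hold for every list order and hash function.

1. We find the exact worst-case ratio at every depth $Q\ge2$. It equals $w^2/(2w-1)$ precisely when $4w-6\le Q\le6w-11$, and it exceeds $w/2$ at every constant depth.

2. For $\log m\le Q\le c\sqrt{m\log m}$, we show that the ratio is $(w+1)/3+\Theta(\log m/Q)$.

3. We show that the ratio falls below $(w+1)/3$ once $Q\ge C\sqrt m\log m$, but only by $O(Q/m)$.

4. We prove the bounds in items 2 and 3 for classical swaps as well. This replaces $n^{1/5}$ by $\sqrt{n\log n}$ in the lower bound of Fürer and Yu. It replaces $w/3$ by $(w+1)/3-\epsilon$ in that of Sviridenko and Ward, for swaps of size $\Omega(\epsilon n)$. It also shows that swaps of size $O(\epsilon^{-1}\log n)$ suffice for the ratio $(w+1)/3+\epsilon$.

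Section 2 recalls the algorithm and sets up the tools. Section 3 treats small depth, §4 treats large depth, and §5 concludes.

## 2. Algorithm

### 2.1. Notation and Outline

We identify each column with a set of $w$ rows, and each binary vector with a family of sets. We put $q=w-1$ and take logarithms to base 2. Constants may depend on $w$. Two solutions are *adjacent* if they differ in one coordinate. The trace of $\mathbf y$ records the amount by which each row is violated and whether the row is slack.

The algorithm works in *passes*. A pass starts with a feasible incumbent $\mathbf z$, a list containing only $\mathbf z$, and empty *trace boxes*, indexed through a function $h$. It repeatedly extracts a solution from the list and examines each adjacent solution $\mathbf y$. If $\mathbf y$ is feasible and $\mathbf e'\mathbf y>\mathbf e'\mathbf z$, we call it *better*, and a new pass starts from it. Otherwise $\mathbf y$ enters the list, and its value is written in box $h(trace(\mathbf y))$, provided that:

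- (A1) $\mathbf{Ay}\le2\mathbf e$;
- (A2) $\|trace(\mathbf y)-trace(\mathbf z)\|_1\le Q$;
- (A3) the box is empty or holds a smaller value.

When the list is exhausted, the output is $\mathbf z$.

Under (A1), the trace and the vector $\mathbf{Ay}$ determine each other, and the distance in (A2) equals

$$\Delta(\mathbf y)=\|\mathbf A(\mathbf y-\mathbf z)\|_1 .$$

Changing one coordinate raises $\Delta$ by at most $w$. The increase is at most $w-2$ if some entry of $\mathbf A(\mathbf y-\mathbf z)$ moves toward zero. In any implementation, if a better $\mathbf y$ is found as a neighbor of $\mathbf x$, then

$$\Delta(\mathbf x)\le Q\quad\text{and}\quad\Delta(\mathbf y)\le Q+w.\tag{2}$$

The *standard implementation* has a FIFO list and an injective $h$. Let $Z^*$ denote the optimal value. We write $\rho(Q,m)$ for the largest ratio $Z^*/\mathbf e'\mathbf z$ of an output $\mathbf z$ of this implementation. The maximum is over all instances with at most $m$ rows, all initial solutions, and all orders of scanning neighbors.

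A feasible $\mathbf z$ is *$s$-stable* if every better solution omits more than $s$ sets of $\mathbf z$. We write $\gamma(s,m)$ for the largest ratio of an $s$-stable solution on instances with at most $m$ rows. This is the locality gap of classical swaps.

### 2.2. Improvements That Survive Pruning

Rule (A3) may keep a solution from which the next move we need is unavailable. We give a condition that excludes this.

A *route* is a sequence $\mathbf z=\mathbf y_0,\dots,\mathbf y_\ell$ of successively adjacent solutions in which no coordinate changes twice and $\mathbf y_\ell$ is better than $\mathbf z$. It is *marked* if, just after its last deletion, every deleted set has an uncovered row. A route with no deletion is marked.

**Lemma 1.** *If some marked route has $\Delta(\mathbf y_j)\le Q$ for all $j<\ell$, then the standard implementation does not output $\mathbf z$.*

*Proof.* Suppose that the pass from $\mathbf z$ finds nothing better. Give $\mathbf z$ generation zero. Give every other list entry a generation one greater than that of the entry from which it was found. Entries arrive in order of nondecreasing generation, and the generation of an entry is at least its Hamming distance from $\mathbf z$.

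We show by induction that, for each $j<\ell$, the list receives some $\mathbf x_j$ of generation at most $j$ with $\mathbf{Ax}_j=\mathbf{Ay}_j$. Take $\mathbf x_0=\mathbf z$. Given $\mathbf x_j$, we first check that step $j+1$ of the route can be applied to it.

If only insertions remain, the next set has all its rows uncovered by $\mathbf y_j$. It is therefore absent from $\mathbf x_j$.

Otherwise, each of the $k$ sets deleted so far has a row uncovered by $\mathbf y_j$, so it is absent from $\mathbf x_j$. Suppose that $\mathbf x_j$ omits $k'\ge k$ sets of $\mathbf z$. All columns have the same sum, so $\mathbf e'\mathbf x_j=\mathbf e'\mathbf y_j$. The distance of $\mathbf x_j$ from $\mathbf z$ is thus $j+2(k'-k)$, which forces $k'=k$. Hence $\mathbf x_j$ and $\mathbf y_j$ contain the same sets of $\mathbf z$, and a deletion can be applied. Moreover, their sets outside $\mathbf z$ cover the same rows. A set still to be inserted avoids these rows, because $\mathbf y_\ell$ is feasible. So an insertion can be applied too.

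The algorithm therefore examines a neighbor $\mathbf x'$ of $\mathbf x_j$ with $\mathbf{Ax}'=\mathbf{Ay}_{j+1}$. If $j+1<\ell$, then $\mathbf x'$ satisfies (A2), and it satisfies (A1) because $\mathbf y_{j+1}\le\mathbf z+\mathbf y_\ell$. Either it enters the list or a solution with the same trace entered earlier. This gives $\mathbf x_{j+1}$. If $j+1=\ell$, then $\mathbf x'$ is better than $\mathbf z$, a contradiction. □

Deleting $k$ sets and then inserting $k+1$ sets gives a marked route with $\Delta\le2wk$ before the last step. Hence

$$\rho(Q,m)\le\gamma(\lfloor Q/(2w)\rfloor,m).\tag{3}$$

### 2.3. Labels

Both upper bounds use the following labeling. It is a variant of the layering of Cygan et al. (2013) and the tail changes of Fürer and Yu (2014).

Let $\mathbf z$ be feasible and $\mathbf z^*$ optimal. Let $\mathcal I$ consist of the sets in $\mathbf z$ but not in $\mathbf z^*$, and $\mathcal P$ of the sets in $\mathbf z^*$ but not in $\mathbf z$. To prove a ratio $R\ge1$, it suffices to show that $|\mathcal P|\le R|\mathcal I|$. A *contact* of $o\in\mathcal P$ is a row of $o$ that lies in a set of $\mathcal I$.

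Fix an integer threshold $r\ge0$, and start with all of $\mathcal I$ unlabeled. A contact inherits the label of the set containing it. Let $u(o)$ count the unlabeled contacts of $o$, and let $\kappa(o)$ be the sum of the labels of its other contacts. While some $o$ has $u(o)=1$ and $\kappa(o)<r$, give the unlabeled set $a$ that it meets the label $\kappa(o)+1$. We say that $o$ is *reserved* for $a$ and write $o=o(a)$.

At the end, labels lie in $\{1,\dots,r\}$ and the reserved sets are distinct. Every unreserved $o$ with $u(o)=1$ has $\kappa(o)\ge r$.

The *tree* of an unreserved set $o$ is defined as follows. Its root has one child for each labeled contact of $o$, and this child carries the set of $\mathcal I$ containing the contact. In the same way, a node carrying $a$ has one child for each contact of $o(a)$ outside $a$. By induction on labels, the tree has $\kappa(o)$ nodes besides the root.

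### 2.4. Instances from Hypergraphs

Both lower bounds use the following instances. Take $N$ vertices with $w$ *slots* each, and partition all slots into hyperedges of size one, two, or three. The rows are the slots, together with $w-|f|$ *private* rows for each hyperedge $f$. There are at most $w^2N$ rows.

Each vertex gives a column consisting of its slots. Each hyperedge gives a column consisting of its slots and private rows. The hyperedge columns form a feasible solution, and we let $\mathbf z$ consist of all vertex columns. A better solution then corresponds to a pair $(S,T)$, where $S$ is a set of deleted vertices, $T$ is a set of inserted hyperedges lying inside $S$, and $|T|>|S|$.

The choice of $\mathbf z$ as the starting point is no restriction. Started from $\mathbf 0$, the algorithm reaches $\mathbf z$ if it scans the vertex columns first.

## 3. Performance Guarantee for Small Depth

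For $t\ge1$, put

$$R_t=1+\frac{w-2}{2-q^{-\lfloor t/2\rfloor}-q^{-\lceil t/2\rceil}}.$$

This is the ratio of Hurkens and Schrijver (1989) for swaps that insert at most $t$ sets. It decreases strictly to $w/2$, starting from $R_1=w$, $R_2=(w+1)/2$, and $R_3=w^2/(2w-1)$.

**Theorem 1.** *Let $w\ge3$, $Q\ge2$, and $t=1+\lfloor(Q-2)/(2w-4)\rfloor$. Then $\rho(Q,m)\le R_t$ for all $m$. Equality holds when $m\ge2^{CQ}$, where $C$ depends only on $w$. The lower bound holds for every list order and every $h$.*

Two lemmas precede the proof. In this section $r=\lfloor t/2\rfloor$ and $r'=\lceil t/2\rceil$.

**Lemma 2.** *Let $\mathbf z$ be an output of the standard implementation, labeled with threshold $r$. Then every unreserved $o^*$ with $u(o^*)=0$ has $\kappa(o^*)\ge t$.*

*Proof.* Suppose that $D=\kappa(o^*)\le t-1$. If $D=0$, inserting $o^*$ gives a better solution at once, so assume $D\ge1$.

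Let $S$ consist of the sets carried by the tree of $o^*$, and put $T=\{o^*\}\cup\{o(a):a\in S\}$. Exchanging $S$ for $T$ gives a better solution. Call $a\in S$ *single* if exactly one node carries it. The parent of such a node is the root or carries a single set. Exactly two rows of a single set $a$ are covered by $T$: one by $o(a)$, and one by the set that generated its node.

Consider the following route.

1. Insert $o^*$.
2. For each single set $a$, from the top of the tree down, delete $a$ and insert $o(a)$.
3. Delete all remaining sets of $S$.
4. Insert the sets reserved for them.

This route is marked. A single set keeps $w-2\ge1$ uncovered rows. Any other $a\in S$ keeps its row in $o(a)$ uncovered until stage 4.

The first step raises $\Delta$ by $w$. Inserting $o(a)$ covers a row left uncovered by the deletion of $a$, so it raises $\Delta$ by at most $w-2$. Deleting a single set removes the violation created at its parent, so it also raises $\Delta$ by at most $w-2$.

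A single set and its reserved set thus cost at most $2w-4$. Any other set of $S$, with its reserved set, costs at most $2w-2\le2(2w-4)$, and it is carried by at least two nodes. The last step inserts some $o(a)$. At all earlier times, therefore,

$$\Delta\le w+(2w-4)D-(w-2)\le(2w-4)(t-1)+2\le Q.$$

This contradicts Lemma 1. □

The next lemma is a form of the extremal examples of Hurkens and Schrijver, with control of their size. It uses a theorem of Erdős and Sachs (1963): for fixed $d\ge3$ and every $g\ge3$, there is a $d$-regular graph of girth at least $g$ on $2^{O(g)}$ vertices. We call hyperedges of size one *pendants* and those of size two *edges*.

**Lemma 3.** *For every $g\ge3$, there is a hypergraph as in §2.4 that consists of pendants and edges and has the following properties. It has $N=2^{O(t+g)}$ vertices and $R_tN$ hyperedges. It has no cycle shorter than $g$. Every path joining two distinct pendants has at least $t$ vertices.*

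*Proof.* For $t=1$, take one vertex with $w$ pendants. For $t\ge2$, take a complete $q$-ary tree with $r$ levels and a pendant at its root. It has $b=(q^r-1)/(q-1)$ vertices and $q^r$ unused slots at its leaves.

If $t$ is even, match the unused slots of two copies of this tree. If $t$ is odd, take $w$ copies and $q^r$ new vertices, and join each new vertex to one unused slot of every copy.

The resulting multigraph has $b'$ vertices per pendant, where $b'=b$ for even $t$ and $b'=b+q^r/w$ for odd $t$. It has $w/2+1/(2b')$ hyperedges per vertex, and substitution shows that this equals $R_t$. A nonbacktracking walk of positive length from a root to a root must descend a tree, leave it, and climb a tree. It thus has at least $t$ vertices, counted with repetition.

We remove short cycles by a standard covering construction. Color the edges of the multigraph properly with $2w$ colors. Let $K$ be a $2w$-regular bipartite graph of girth at least $g$ on $2^{O(g)}$ vertices, obtained as the bipartite double cover of an Erdős–Sachs graph. By König's theorem, $K$ has a proper edge coloring with the same colors.

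On the product of the two vertex sets, join $(v,x)$ to $(v',x')$ whenever $vv'$ and $xx'$ are edges of the same color. Give $(v,x)$ a pendant if $v$ has one. Degrees and proportions are preserved. Paths and cycles project to nonbacktracking walks in both factors, which gives the last two properties. □

*Proof of Theorem 1.* For the upper bound, label the output with threshold $r$, and put

$$\beta_j=\frac{1-q^{-j}}{2-q^{-r}-q^{-r'}}\qquad(j\ge0).$$

This sequence is increasing and concave with $\beta_0=0$, so it is subadditive. It satisfies $\beta_r+\beta_{r'}=1$ and $1-\beta_{j-1}+q\beta_j=R_t$ for $j\ge1$.

A set $a\in\mathcal I$ with label $j$ pays $1-\beta_{j-1}$ on its row in $o(a)$ and $\beta_j$ on each other row, for a total of $R_t$. An unlabeled set pays $\beta_{r'}$ on every row. Its total is $1-\beta_r+q\beta_{r'}\le R_t$, since $r\ge r'-1$. Each $o\in\mathcal P$ collects at least one unit on its contacts:

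- If $o=o(a)$ and $a$ has label $j$, the other labels at $o$ sum to $j-1$. They contribute at least $\beta_{j-1}$.
- If $o$ is unreserved and $u(o)\ge2$, it collects at least $2\beta_{r'}\ge1$.
- If $o$ is unreserved and $u(o)=1$, then $\kappa(o)\ge r$. It collects at least $\beta_{r'}+\beta_r=1$.
- If $o$ is unreserved and $u(o)=0$, Lemma 2 gives $\kappa(o)\ge t$, and in particular $r\ge1$. By concavity, $o$ collects at least $t\beta_r/r\ge\beta_r+\beta_{r'}=1$.

Hence $|\mathcal P|\le R_t|\mathcal I|$.

For the lower bound, use Lemma 3 with $g=Q+w+1$. The instance has $2^{O(Q)}$ rows. Suppose that a better solution $\mathbf y$, given by $(S,T)$, is found as a neighbor of $\mathbf x$. Every member of $T$ has a private row, so $|T|\le Q+w$ by (2). The edges of $T$ therefore form a forest on $S$.

Consider a component with $k$ vertices and $p$ pendants of $T$. Its uncovered slots and private rows contribute

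$$[wk-2(k-1)-p]+[(w-2)(k-1)+(w-1)p]=(w-2)(2k+p-1)+2$$

to $\Delta(\mathbf y)$. Since $|T|>|S|$, some component has $p\ge2$, and hence $k\ge t$. It contributes at least $(2w-4)t+w$.

Now consider the column in which $\mathbf x$ and $\mathbf y$ differ. If $\mathbf A(\mathbf y-\mathbf z)$ vanishes on one of its rows, then $\Delta(\mathbf x)\ge\Delta(\mathbf y)-(w-2)$. The only columns without such a row are the vertices of $S$ that meet no member of $T$. Such a vertex is a separate component and contributes a further $w$. In both cases,

$$\Delta(\mathbf x)\ge(2w-4)t+2>Q,$$

contrary to (2). So the algorithm outputs $\mathbf z$, whose ratio is at least $R_t$. □

Table 1 compares Theorem 1 with the earlier guarantee. Our proof does not rely on the earlier one. The sequence of moves used there can reach $\Delta=2(w-1)^2$, which exceeds $w^2$ for $w\ge4$, because rows that become tight also count in (A2). Theorem 1 shows that the guarantee itself is valid for all $w\ge3$.

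**Table 1.** The earlier guarantee and the exact ratio

| $w$ | $w^2/(2w-1)$ | Least depth that guarantees it | Exact ratio at $Q=w^2$ |
|---|---|---|---|
| 3 | 1.800 | 6 | $5/3\approx1.667$ |
| 4 | 2.286 | 10 | $17/8=2.125$ |
| 5 | 2.778 | 14 | $13/5=2.600$ |
| 7 | 3.769 | 22 | $301/85\approx3.541$ |

## 4. Performance Guarantee for Large Depth

**Theorem 2.** *For each $w\ge3$, there are $c,C>0$ such that the following hold for all sufficiently large $m$.*

*(a) If $2\le Q\le c\sqrt{m\log m}$, then*

$$c\min\Big\{1,\frac{\log m}{Q}\Big\}\le\rho(Q,m)-\frac{w+1}3\le C\min\Big\{1,\frac{\log m}{Q}\Big\}.$$

*(b) If $C\sqrt m\log m\le Q\le m$, then*

$$\frac{cQ}{m\log m}\le\frac{w+1}3-\rho(Q,m)\le\frac{CQ}{m}.$$

*The lower bounds on $\rho$ hold for every list order and every $h$. All four inequalities also hold with $\gamma(Q,m)$ in place of $\rho(Q,m)$.*

The proof again rests on two lemmas. The first constructs the instances. Random triples were used for this purpose by Sviridenko and Ward (2013), and Fürer and Yu (2014) added them to a cycle. We use other base graphs, and we count a bad configuration through the distances between its triples.

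**Lemma 4.** *There is $\delta>0$ such that the following holds for large $N$ and integers $s\ge1$, $L\ge2$. Let $G$ be a graph on $N$ vertices that consists of disjoint copies of one graph, the number of copies being divisible by three. Assume one of the following.*

*(i) Each copy is a cubic graph with every edge replaced by a path of $L$ edges. The girth exceeds $s$, and $s\le\delta\min\{L\log N,\sqrt{N\log N}\}$.*

*(ii) Each copy is a path on $L$ vertices, and $sL\le\delta N$.*

*Then the slots not used by edges of $G$ can be partitioned into triples so that $\mathbf z$ is $s$-stable in the instance of §2.4.*

*Proof.* The number $F$ of unused slots is divisible by three and lies between $N/2$ and $wN$. Partition them into triples uniformly at random. We may assume $s+1\le N/24$. For $k\le s+1$, any $k$ given disjoint triples then all appear with probability

$$\prod_{i<k}\binom{F-3i-1}{2}^{-1}\le\big(O(N^{-2})\big)^k.$$

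Suppose that $(S,T)$ gives a better solution with $|S|\le s$. The induced graph $G[S]$ is a forest. Let it have $k-1$ components, so that $2\le k\le s+1$. It has $|S|-k+1$ edges, so $T$ contains at least $k$ triples. Fix $k$ of them. Put $\sigma_k=s$ in case (i) and $\sigma_k=\min\{s,(k-1)L\}$ in case (ii). Then $k-1\le|S|\le\sigma_k$.

Traverse each component depth first. This arranges the $3k$ slots of our triples in at most $k-1$ sequences, with consecutive slots joined by paths of total length at most $2\sigma_k$. By cutting sequences, we may assume that there are exactly $k-1$ of them, and hence $2k+1$ paths. Such a configuration is specified by the following choices.

- The set of first slots: at most $\binom F{k-1}$ choices.
- The lengths of the sequences: at most $2^{3k}$ choices.
- The lengths of the paths: at most $\binom{2\sigma_k+2k+1}{2k+1}$ choices.
- The paths and the slots at their ends: at most $(6w)^{2k+1}\Lambda$ choices, where $\Lambda=4^{s/L}$ in case (i) and $\Lambda=1$ in case (ii). Indeed, a vertex starts at most $6\cdot2^{\ell/L}$ paths of length $\ell$ in case (i), and at most two in case (ii).
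- The grouping of the slots into triples: at most $(3k)^{2k}$ choices.

For some constant $C'$, the probability that $\mathbf z$ is not $s$-stable is therefore at most

$$\Lambda\sum_{k=2}^{s+1}(C')^k\Big(\frac Nk\Big)^{k-1}\Big(\frac{\sigma_k}k\Big)^{2k+1}\frac{k^{2k}}{N^{2k}}\ \le\ \frac{\Lambda s}N\sum_{k=2}^{s+1}\Big(\frac{C'\sigma_k^2}{kN}\Big)^k.\tag{4}$$

In case (i), we have $\Lambda\le N^{2\delta}$ and $s/N\le N^{-1/3}$. The last sum is at most $\exp(C's^2/N)\le N^{2C'\delta^2}$. In case (ii), we have $\sigma_k^2\le skL$, so the last sum is at most $\sum_{k\ge2}(C'\delta)^k$. For small $\delta$, the bound (4) is less than one in both cases. □

For the converse, define the *excess* $\mathrm{ex}(G)$ of a multigraph as its number of edges minus its number of vertices. Loops are allowed. A *binocular* is a connected subgraph of excess one, so it has at most two loops. We use a lemma of Berman and Fürer (1994), restated as Lemma 3.2 by Sviridenko and Ward (2013):

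> (BF) For an integer $p\ge1$, a multigraph with $\nu\ge1$ vertices and at least $(1+1/p)\nu$ edges contains a binocular with $O(p\log(2\nu))$ vertices.

**Lemma 5.** *There is a constant $C_2$ with the following property. Let $\mathbf z$ be $s$-stable, and suppose that $N=|\mathcal I|>s\ge1$.*

*(a) If $s\ge C_2\log N$, then $3|\mathcal P|\le(w+1)N+O(N\log N/s)$.*

*(b) If $s\ge C_2\sqrt N\log N$, then $3|\mathcal P|\le(w+1)N-\Omega(s/\log N)$.*

*Proof.* We choose constants $C_0$, $C_1$, $C_2$ in this order, each sufficiently large. Within the proof, $O(\cdot)$ hides none of them.

Label with threshold $r=\lceil\log N\rceil$, and let $V$ be the family of unlabeled sets. Suppose that $X\subseteq V$ contains all unlabeled contacts of a family $Y$ of unreserved sets. We can delete $X$ and the sets carried by the trees of $Y$, and then insert $Y$ and the corresponding reserved sets. By stability,

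$$|Y|>|X|\quad\Longrightarrow\quad|X|+\sum_{o\in Y}\kappa(o)>s.\tag{5}$$

Since $\kappa(o)\le wr\le s$, no unreserved set has $u(o)=0$. Every set of $\mathcal P$ thus has a contact, and $|\mathcal P|\le wN$.

*Step 1: payments.* A set $a$ with label $j$ pays $2+q^{1-j}$ on its row in $o(a)$ and $1-q^{-j}$ on each other row, for a total of $w+1$. An unlabeled set pays one on each row. The function $j\mapsto1-q^{-j}$ is subadditive, so each reserved set collects at least three. The unreserved sets are of four kinds.

- A *stub* has $u=1$. It has $\kappa\ge r$ and collects at least $2-1/N$.
- A *link* has $u=2$. It collects at least $3-2^{-\kappa}$.
- A *triple* has $u=3$ and $\kappa=0$. It collects three.
- Every other set collects at least $7/2$. Let $n_4$ be the number of these.

Let $\Phi$ be the sum of $2^{-\kappa(o)}$ over all links, and select the $\lfloor\Phi\rfloor$ links of least $\kappa$. This selection minimizes $\sum_o\kappa(o)\lambda_o$ over all weights $\lambda_o\in[0,1]$ of total at least $\lfloor\Phi\rfloor$. The values of $\kappa$ on the selected links therefore sum to at most $\sum_o\kappa(o)2^{-\kappa(o)}\le wN$.

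Build a multigraph $G$ from the vertex set $V$. Each stub becomes a loop. Each selected link $o$ becomes a path with $\kappa(o)$ new inner vertices, joining the sets that contain its two unlabeled contacts. Then $G$ has at most $(w+1)N$ vertices, each incident to at most $w$ edges. Its excess is the number of stubs plus $\lfloor\Phi\rfloor-|V|$. The total payment is $(w+1)N-|V|$, so

$$3|\mathcal P|\le(w+1)N+\mathrm{ex}(G)-n_4/2+w+1.\tag{6}$$

*Step 2: proof of (a).* Let $G'\subseteq G$ have $\nu$ vertices and $\lambda$ loops. Let $Y$ be a possibly empty family of triples with all their contacts in $G'$. Then

$$\mathrm{ex}(G')+|Y|>0\quad\Longrightarrow\quad\nu+wr\lambda>s.\tag{7}$$

To see this, repeatedly remove inner vertices of degree at most one, which does not lower the excess. Only whole links and stubs remain, and (5) applies to them together with $Y$.

We claim that every subgraph of $G$ has excess at most $\xi=C_0N\log N/s$. Otherwise, apply (BF) with $p=\lceil(w+1)N/\xi\rceil$. It gives a binocular with $\nu+wr\lambda=O(\log N+s/C_0)\le s$, contrary to (7). Part (a) now follows from (6).

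*Step 3: many triples and few blocks.* For (b), put $L=\lceil C_1N\log N/s\rceil$. Then

$$C_1\log N\le L\le\sqrt N\quad\text{and}\quad\xi\le L\le N/L.$$

It suffices to prove $3|\mathcal P|\le(w+1)N-N/L$, so suppose that this fails. By (6) and Step 2, we have $\mathrm{ex}(G)\ge-O(N/L)$ and $n_4=O(N/L)$.

There are fewer than $|V|+N/12$ stubs and links in all. Otherwise, view them as loops and edges on $V$. Then (BF) gives a binocular with $O(\log N)$ members, which contradicts (5) because $O(\log^2N)\le s$. There are $N-|V|$ reserved sets, and $w\ge3$. The number of triples is therefore at least

$$4N/3-13N/12-O(N/L)\ge N/5.$$

The components of $G$ that are not trees have total excess at most $\xi$. So at most $\xi-\mathrm{ex}(G)=O(N/L)$ components are trees. Call a component *neutral* if it has at most $L$ vertices and is not a tree.

We divide the other components into connected *blocks*. A tree component with at most $L$ vertices is one block. In a component with more than $L$ vertices, root a spanning tree and repeatedly cut off a minimal rooted subtree with at least $L$ vertices. The remainder, if any, is one more block. Every block has at most $wL$ vertices. The blocks can be given distinct numbers in $\{1,\dots,B\}$ for some $B=O(N/L)$.

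*Step 4: a small family of triples that meets fewer blocks than it has members.* We fix a few frequent blocks and pass from triples to a graph. This device is known from work on small dense subhypergraphs; see, e.g., Alon and Feige (2009).

Write each triple as a word of three letters, namely the numbers of the blocks containing its contacts. Use the letter 1 for a contact in a neutral component. Put $k=\lceil15B^2/N\rceil$. Then $k\le B$ because $C_1$ is large, and $k=O(N/L^2)$ because $L\le\sqrt N$.

At least $(k/B)(N/5)\ge3B$ words begin with one of the $k$ most frequent first letters. View the last two letters of each such word as an edge on $\{1,\dots,B\}$. Use (BF) with $p=1$ to remove the edges of one binocular after another. Stop when $k+1$ binoculars, or more than $B$ edges, have been removed. Until then at least $2B$ edges remain, so (BF) applies.

Let $Y$ be the family of triples removed. Then $|Y|=O(k\log N)$, and the words of $Y$ use fewer than $|Y|$ distinct letters. This is clear if $|Y|>B$. Otherwise, the last two positions use at most $|Y|-k-1$ letters, and the first position uses at most $k$.

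Let $G'$ consist of a spanning tree of every block met by $Y$, together with a connected spanning subgraph of excess zero in every neutral component met by $Y$. Then $\mathrm{ex}(G')+|Y|>0$. The graph $G'$ has at most $3|Y|$ pieces, each with at most $wL$ vertices and at most one loop. Since $r\le L$,

$$\nu+wr\lambda=O(|Y|L)=O(N\log N/L)=O(s/C_1)\le s.$$

This contradicts (7). □

*Proof of Theorem 2.* We start with the upper bounds on $\rho$ and $\gamma$. By (3), it suffices to consider an $s$-stable $\mathbf z$ with $s=\lfloor Q/(2w)\rfloor$. Such a solution is maximal, so its ratio is at most $w$. This settles the case $s<C_2\log m$. If $|\mathcal I|\le s$, then $\mathbf z$ is optimal. In all other cases we apply Lemma 5, divide by $3N$, and use $N\le m$.

For the lower bounds, put $s=3(Q+w)$ and apply Lemma 4. In each case below, one copy has $O(m^{3/4})$ vertices. We can therefore choose the number of copies so that $m/(2w^2)\le N\le m/w^2$. The instance has at most $m$ rows, and its number of hyperedges per vertex is

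$$\frac{w+1}3+\frac{\mathrm{ex}(G)}{3N}.\tag{8}$$

For (a), take an Erdős–Sachs cubic graph with at most $m^{1/4}$ vertices and girth $\Omega(\log m)$. Let $L=1+\lceil C_3s/\log m\rceil$. Condition (i) holds if $C_3$ is large and $c$ is small. If $G$ has $N_0$ vertices of degree three, then $\mathrm{ex}(G)=N_0/2$ and $N\le3N_0L/2$. The second term of (8) is thus at least $1/(9L)=\Omega(\min\{1,\log m/Q\})$.

For (b), let $L=\lfloor\delta m/(2w^2s)\rfloor$. If $L<2$, then $Q=\Omega(m)$, and the claim holds for large $C$ because every ratio is at least one. Otherwise condition (ii) holds. The second term of (8) is then $-1/(3L)=-O(Q/m)$.

Since $\mathbf z$ is $s$-stable, this proves the bounds for $\gamma$. It remains to show that the algorithm cannot leave $\mathbf z$. Let $\mathbf y$, given by $(S,T)$, be better, so that $|T|>|S|>s$.

If $w\ge4$, every member of $T$ has a private row. If $w=3$, every vertex has at most two slots in triples, so $T$ contains at most $2|S|/3$ triples. It then contains more than $|S|/3$ edges, each with a private row. In both cases $\Delta(\mathbf y)>s/3=Q+w$. By (2), no implementation finds $\mathbf y$. □

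The instances above have $n=\Theta(m)$ columns, and in Lemma 5 we also have $N\le n$. Theorem 2 therefore remains true when size is measured by the number of sets, as it is in the earlier lower bounds.

## 5. Conclusions

On worst-case instances of unweighted $w$-set packing with $w\ge3$, the standard implementation at constant depth performs exactly like classical swaps that insert at most $1+\lfloor(Q-2)/(2w-4)\rfloor$ sets. Long chains of changes bring no further gain, because the rows they newly cover accumulate in the trace. Depth $O(\epsilon^{-1}\log m)$ gives the ratio $(w+1)/3+\epsilon$, while any constant improvement on $(w+1)/3$ requires linear depth.

Two questions remain open here. We locate the crossing of $(w+1)/3$ only between the orders $\sqrt{m\log m}$ and $\sqrt m\log m$. Also, our upper bounds use the FIFO order, and we do not know whether they hold for the priority queue used in the experiments of Bertsimas et al. (2013).
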